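# Heterogeneity, Not Dimension, Sets the Price of Truthful Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression model is fitted to data sets owned by self-interested agents, each owner can improve the fit on its own points by misreporting labels. We study how much accuracy must be given up to remove this incentive without payments. Recently, Huang, Pan, Mitzenmacher, Tambe and Chen showed that the optimal approximation ratio for least squares is $d+1$, for $d$ parameters and one point per agent. That bound does not cover agents who own data sets, and for kernel methods $d$ can equal the sample size. We give guarantees that do not depend on the dimension. For $n$ agents with arbitrary data sets, the optimal ratio of a mechanism that is truthful in expectation is exactly $n$, and it is at most $n+1$ under any quadratic penalty. For any number of agents with at most $m$ points each, we obtain the ratio $O(1+\rho\log 2m)$, where $\rho$ is the sum of the spectral norms of the agents' blocks of the hat matrix. This is optimal up to the logarithm. In terms of the effective dimension, the optimal ratio for kernel ridge regression is $\Theta(1+d_{\rm eff})$. Universally truthful mechanisms achieve the squares of these bounds, up to constants.

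## 1. Introduction

A regression model is often trained on data supplied by the parties who will use it, such as the stores of a retail chain or the clients of a federated system. Each party wants the model to be accurate on its own data, so it may distort the labels it supplies. Dekel, Fischer and Procaccia [12] asked which learning rules make honest reporting a dominant strategy while staying close to the best fit. For agents who own several points, their guarantees without payments cover models with a single parameter. We treat the squared loss, for linear models of any dimension and for kernel methods.

**Regression with strategic data owners.** Agent $i\in\{1,\dots,n\}$ has a public feature matrix $X_i\in\mathbb R^{m_i\times d}$ and private labels $y_i\in\mathbb R^{m_i}$. The agent and the learner wish to minimize, respectively,
$$
L_i(w)=\|y_i-X_iw\|^2\qquad\text{and}\qquad L(w)=\sum_{i=1}^nL_i(w)+w^\top Rw, \tag{PLS}
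$$
where $R\succeq0$ is a public penalty matrix. A mechanism maps the reported labels to a possibly random $w$. Its approximation ratio compares $\mathbb E\,L(w)$ with $\min L$.

**One point per agent.** For $m_i=1$ and $R=0$, Chen, Podimata, Procaccia and Shah [8] placed the optimal deterministic ratio between $2$ and $n$. Huang et al. [17] proved that it equals $d+1$, and that randomization does not help when the agents' losses are squared. For a strictly positive definite kernel, however, $d$ is the total number of points.

**Several points per agent.** Letting a random agent choose $w$ is truthful, but it can be arbitrarily bad. Take $X_1=\mathrm{Diag}(1,\epsilon)$, $X_2=\mathrm{Diag}(\epsilon,1)$, $y_1=0$ and $y_2=(\epsilon,1)^\top$. Either dictator produces the loss $1+\epsilon^2$, whereas $w=(0,1)^\top$ has loss $2\epsilon^2$. A good mechanism must therefore combine the reports of several agents, each of whom cares about every coordinate of $w$.

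### 1.1. Contributions

We answer the following question.

> *Can the loss of accuracy caused by truthfulness be bounded independently of the dimension of the model, and what governs it?*

Let $X$ stack the matrices $X_i$, and let $P=X(X^\top X+R)^{-1}X^\top$ be the hat matrix, with diagonal blocks $P_{ii}$. Define
$$
d_{\rm eff}=\sum_{i=1}^n\operatorname{Tr}P_{ii},\qquad \rho=\sum_{i=1}^n\|P_{ii}\|,\qquad m=\max_i m_i .
$$
We call $\rho$ the *heterogeneity* of the instance. For $R=0$, it equals $1$ when the agents' Gram matrices are proportional, and $d$ when each agent owns one point.

**The exact ratio for $n$ agents.** Theorem 3.2 gives a mechanism that is truthful in expectation and has ratio $n$ for $R=0$, in every dimension. Proposition 3.3 shows that $n$ is optimal. With a penalty, the ratio is at most $n+1$. The mechanism computes a weighted least squares fit, with weights that maximize a determinant, and adds noise that exactly cancels the gain from any misreport.

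**A bound for any number of agents.** Theorem 4.3 gives the ratio
$$
O\Big(1+\rho\log\frac{2d_{\rm eff}}{\rho}\Big).
$$
This is at most $O(1+\rho\log 2m)$, which involves neither $d$ nor $n$ and is optimal up to the logarithm. It is also at most $O(1+d_{\rm eff})$, which is optimal up to a constant. For Gaussian features it gives $O((1+d/m)\log 2m)$, so the guarantee improves substantially when agents own large data sets.

**Universal truthfulness.** Theorem 3.4 gives a deterministic truthful mechanism with ratio $1+(n-1)^2$ for $R=0$, again in every dimension. It leads to a lottery over deterministic truthful mechanisms whose ratio is of the order of the square of the bound displayed above.

### 1.2. Related work

Strategyproof regression goes back to Perote and Perote-Peña [21], and the model with data sets is due to Dekel et al. [12]. Under the absolute loss, the latter obtain the ratio $3$ for constant functions and for homogeneous linear functions on $\mathbb R$, and they conjecture that only dictatorships remain in higher dimension. Our results concern the squared loss and do not bear on that conjecture. Balkanski and Zhu [3] study the same one-parameter classes with advice. For classification with inputs shared by all agents, random dictatorship has a constant ratio [20]. Mechanisms that pay the agents are studied in [5, 10, 12].

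The closest results are those of [8, 17]. In particular, the lower bound $d+1$ for truthfulness in expectation is due to [17]. We prove the version we need, which tracks $n$, $m$ and $\rho$. We are not aware of a published dimension-free bound for agents with different feature matrices.

Degrading the outcome in place of charging a payment is known as money burning [16]. In collaborative mean estimation, the mechanisms of [9, 14] send each agent an answer corrupted according to its disagreement with the others. Here all agents receive the same model, so one noise term must serve all of them.

Our weights solve a block version of the D-optimal design problem [18]. The deterministic mechanism adapts the maximum volume principle [15], and its stationarity equations also occur in blind source separation [22]. The sampling lemma adapts the barrier method [4, 6], with the power potential of [1] and the randomization of [19]. Randomized barriers were applied to regression in [7, 13].

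### 1.3. Organization of the paper

Section 2 fixes the model. Section 3 treats a given number of agents and proves the lower bound. Section 4 reduces a large population to a small random committee. The Appendix contains two classical inequalities and the proof of the sampling lemma.

### 1.4. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2=v^\top Mv$, and $\preceq$ for the Loewner order. The positive part of a symmetric matrix $M$ is $M_+$. Stacked vectors such as $y$ have one block $y_i$ per agent. We set $H_i=X_i^\top X_i$, $H=\sum_iH_i$ and $T=H+R$, and assume throughout that $T\succ0$ and $H\neq0$. The minimizer of $L$ is $w^\star$, so that
$$
L(w)=L(w^\star)+\|w-w^\star\|_T^2. \tag{1.1}
$$

## 2. Truthful mechanisms and definitions

An *instance* consists of the public matrices $X_1,\dots,X_n,R$. A *mechanism* for an instance assigns to each label vector $y$ a random vector $w(y)\in\mathbb R^d$.

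**Definition 2.1 (truthfulness).** A mechanism is *truthful in expectation* if, for all $i$, all $y$ and all $y'$ that differ from $y$ only in block $i$,
$$
\mathbb E\|y_i-X_iw(y)\|^2\le\mathbb E\|y_i-X_iw(y')\|^2 .
$$
It is *universally truthful* if it is drawn, independently of the labels, from a family of deterministic mechanisms with this property.

**Definition 2.2 (approximation ratio).** A mechanism has ratio $\alpha$ if $\mathbb E\,L(w(y))\le\alpha L(w^\star)$ for every $y$.

Since $0\preceq P\preceq\mathbb I$ and $P_{ii}$ has at most $m$ rows, we have
$$
\rho\le\min(n,d_{\rm eff})\qquad\text{and}\qquad d_{\rm eff}\le m\rho. \tag{2.1}
$$

**Example 2.3 (kernel and semi-parametric regression).** Consider functions $f=f_0+f_1$, where $f_0$ lies in a finite-dimensional space and $f_1$ lies in a reproducing kernel Hilbert space, with penalty $\gamma\|f_1\|^2$. Projecting $f_1$ onto the span of the kernel sections at the public inputs preserves the predictions at these inputs and does not increase the penalty.

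In an orthonormal basis of that span, the problem takes the form (PLS) with $R=\gamma\,\mathrm{Diag}(0,\mathbb I)$. We have $T\succ0$ if no non-zero $f_0$ vanishes at all inputs. Kernel ridge regression is the case $f_0=0$, where $P=K(K+\gamma\mathbb I)^{-1}$ for the kernel matrix $K$.

**Remark 2.4 (the penalty as an agent).** The penalty is the loss of a fictitious agent with features $R^{1/2}$ who always reports zero. A mechanism for unpenalized instances with $n+1$ agents therefore gives a mechanism for penalized instances with $n$ agents, with the same ratio and the same kind of truthfulness.

## 3. Optimal truthful regression with $n$ agents

By Remark 2.4, it suffices to construct mechanisms for $R=0$. We assume this in the constructions below, so that $T=X^\top X$.

### 3.1. Preliminary results about determinant maximization

We need a noise covariance $\Sigma$ that harms every influential agent equally, and weights $A_i$ that are matched to it.

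**Lemma 3.1 (noise covariance and weights).** There are a set $J$ of agents, a $d\times d$ matrix $\Sigma\succeq0$, and a block diagonal matrix $A=\mathrm{Diag}(A_1,\dots,A_n)\succeq0$ with $A_i=0$ for $i\notin J$, such that $W=X^\top AX$ is invertible and:

1. $\operatorname{Tr}(H_i\Sigma)\le1$ for all $i$, with equality for $i\in J$;
2. $X_iW^{-1}X_i^\top A_i=A_i$ for all $i$;
3. $T\preceq nW$.

*Proof.* Consider the dual pair of semidefinite programs
$$
\max\big\{\operatorname{Tr}(T\Sigma):\ \Sigma\succeq0,\ \operatorname{Tr}(H_i\Sigma)\le1\ \forall i\big\},\qquad
\min\Big\{\sum_i\lambda_i:\ \lambda\ge0,\ \sum_i\lambda_iH_i\succeq T\Big\}.
$$
Both are strictly feasible, so both optima are attained and complementary slackness holds. Take optimal $\Sigma$ and $\lambda$, and put $J=\{i:\lambda_i>0\}$. This gives item 1. Since $\lambda=(1,\dots,1)$ is feasible, the optimal $\lambda$ satisfies $\sum_i\lambda_i\le n$.

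Next, maximize
$$
\log\det\Big(\sum_{i\in J}X_i^\top A_iX_i\Big)-\sum_{i\in J}\operatorname{Tr}A_i
$$
over $A_i\succeq0$, $i\in J$. The objective is finite at $A_i=\lambda_i\mathbb I$. It tends to $-\infty$ when $\sum_i\operatorname{Tr}A_i\to\infty$ or when the determinant tends to zero. Hence a maximizer exists and has $W\succ0$.

The gradient with respect to $A_i$ is $G_i=X_iW^{-1}X_i^\top-\mathbb I$. Optimality over the positive semi-definite cone gives $G_i\preceq0$ and $\operatorname{Tr}(G_iA_i)=0$. Therefore $G_iA_i=0$, which is item 2.

Finally, $G_i\preceq0$ means $\|X_iW^{-1/2}\|\le1$, that is, $H_i\preceq W$ for $i\in J$. Thus $T\preceq\sum_{i\in J}\lambda_iH_i\preceq nW$. ∎

### 3.2. The mechanism

Fix $\Sigma$ and $A$ as in Lemma 3.1. They depend only on the instance. Given reports $y$, compute
$$
\hat w=W^{-1}X^\top Ay,\qquad e=y-X\hat w,\qquad N=e^\top Ae,
$$
and return
$$
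w=\hat w+\sqrt N\,\xi,\qquad\xi\sim\mathcal N(0,\Sigma). \tag{3.1}
$$

**Theorem 3.2 (dimension-free ratio).** The mechanism (3.1) is truthful in expectation and has ratio $n$. Consequently, every penalized instance has a mechanism that is truthful in expectation with ratio $n+1$.

*Proof.* The matrix $Q=\mathbb I-A^{1/2}XW^{-1}X^\top A^{1/2}$ is an orthogonal projector. By item 2 of Lemma 3.1, $X_iW^{-1}X_i^\top$ acts as the identity on the range of $A_i$, so $Q_{ii}=\mathbb I-A_i$. With $B=\mathbb I-A$, Lemma A.1 gives
$$
B\succeq0,\qquad Q\preceq nB. \tag{3.2}
$$
Directly from the definitions,
$$
X^\top Ae=0,\qquad A^{1/2}QA^{1/2}y=Ae,\qquad N=y^\top A^{1/2}QA^{1/2}y. \tag{3.3}
$$

*Truthfulness.* An agent outside $J$ has no effect on the output. Suppose that $i\in J$ reports $y_i+h$. By item 2, its fitted values $X_i\hat w$ increase by $A_ih$. By (3.3), $N$ becomes
$$
N(h)=N+2h^\top A_ie_i+h^\top(A_i-A_i^2)h .
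$$
Since $\mathbb E\|X_i\xi\|^2=\operatorname{Tr}(H_i\Sigma)=1$, the agent's expected loss is
$$
\|e_i-A_ih\|^2+N(h)=\|e_i\|^2+N+h^\top A_ih .
$$
This is minimal at $h=0$.

*Ratio.* By item 1,
$$
\mathbb E\,L(w)=\|e\|^2+N\operatorname{Tr}(T\Sigma)\le C,\qquad\text{where }C=\|e\|^2+nN.
$$
Let $r=y-Xw^\star$, $\ell=\|r\|^2$, $b=r^\top Br$ and $v=\hat w-w^\star$, so that $r=e+Xv$. The relations $X^\top r=0$ and $X^\top Ae=0$ give
$$
\|e\|^2=\ell+\|v\|_T^2,\qquad r^\top Ar=N+\|v\|_W^2 .
$$
By item 3, it follows that
$$
C\le\ell+n\,r^\top Ar=(n+1)\ell-nb. \tag{3.4}
$$

We now bound $b$ from below. The same two relations give $e^\top r=\ell$ and $e^\top Ar=N$, hence $\ell=e^\top Br+N$. Since $QA^{1/2}X=0$, we may replace $y$ by $r$ in the last identity of (3.3). Then (3.2) yields $N\le n\,r^\top ABr$, and so
$$
\ell\le\|e\|\,\|Br\|+\sqrt{nN}\sqrt{r^\top ABr}\le\sqrt C\,\sqrt{r^\top(B^2+AB)r}=\sqrt{Cb}.
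$$
Multiplying (3.4) by $C$ and using $Cb\ge\ell^2$ gives $C^2\le(n+1)\ell C-n\ell^2$. This reads $(C-\ell)(C-n\ell)\le0$, so $C\le n\ell$. ∎

### 3.3. A matching lower bound

**Proposition 3.3 (lower bound).** For all $n\ge2$ and $m\ge1$, there is an instance with $R=0$, $n$ agents, $m$ points per agent, $\rho=n-1$ and $d_{\rm eff}=m(n-1)$, on which no mechanism that is truthful in expectation has ratio below $n$. For any $\epsilon>0$, the lower bound $n-\epsilon$ holds for the same features with $R=\gamma\mathbb I$ and $\gamma$ small enough.

*Proof.* Write $w=(w_1,\dots,w_{n-1})$ with $w_j\in\mathbb R^m$. Let $X_iw=w_i$ for $i<n$ and $X_nw=-\sum_jw_j$. The range of $X$ consists of the vectors whose blocks sum to zero. Hence $P_{ii}=(1-1/n)\mathbb I$, which gives the stated values of $\rho$ and $d_{\rm eff}$.

Fix a unit vector $u\in\mathbb R^m$ and consider the labels $y_i=a_iu$ with $a\in\mathbb Z^n$. If $\sum_ia_i=t$, the optimal loss is $t^2/n$. For a truthful mechanism with a finite ratio, define the finite quantities
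$$
C_i(a)=\mathbb E\|a_iu-X_iw\|^2,\qquad g_i(a)=a_i-\mathbb E\,u^\top X_iw .
$$
Note that $\sum_ig_i(a)=t$. Let $a^{(i)}$ be $a$ with its $i$-th entry decreased by one. An agent of type $a_i-1$ does not gain by reporting $a_i$, so
$$
C_i(a^{(i)})\le C_i(a)-2g_i(a)+1. \tag{3.5}
$$

For an integer $M>0$, let
$$
\Lambda_t=\Big\{a\in\mathbb Z^n:\ \min_ia_i\ge-M,\ \sum_ia_i=t\Big\},\qquad F_t=\sum_{a\in\Lambda_t}\sum_iC_i(a).
$$
For each $i$, every element of $\Lambda_{t-1}$ equals $a^{(i)}$ for some $a\in\Lambda_t$. Since $C_i\ge0$, summing (3.5) gives $F_t\ge F_{t-1}+(2t-n)|\Lambda_t|$. As $F_0\ge0$, for every $s\ge1$ we obtain
$$
\max_{a\in\Lambda_s}\sum_iC_i(a)\ge\sum_{t=1}^s(2t-n)\frac{|\Lambda_t|}{|\Lambda_s|}. \tag{3.6}
$$
We have $|\Lambda_t|=\binom{t+nM+n-1}{n-1}$, so the right-hand side tends to $s(s+1-n)$ as $M\to\infty$. Dividing by $s^2/n$ and letting $s\to\infty$ proves the first claim.

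With a penalty, (3.6) still holds and $\mathbb E\,L(w)\ge\sum_iC_i(a)$. Fix $s$ and $M$ large. As $\gamma\to0$, the optimal loss tends to $s^2/n$ uniformly on the finite set $\Lambda_s$, which proves the second claim. ∎

### 3.4. Interlude: a deterministic mechanism of maximal volume

The noise in (3.1) deters agents who minimize their expected loss. It can be avoided, at a higher price, by interpolating $d$ linear combinations of labels, each supplied by a single agent.

**Theorem 3.4 (deterministic dimension-free ratio).** Every instance with $R=0$ has a deterministic truthful mechanism with ratio $1+(n-1)^2$. Every penalized instance has one with ratio $1+n^2$.

*Proof.* Consider the matrices $Z=(z_1\cdots z_d)$ whose columns are unit vectors, each supported on the block of one agent. This family is compact, and $X$ has full column rank. Choose $Z$ maximizing $|\det(Z^\top X)|$, which is then positive. Put $U=(Z^\top X)^{-1}=(u_1\cdots u_d)$, and return
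$$
w=UZ^\top y .
$$
Let $Z_i$ collect the columns of $Z$ that belong to agent $i$, restricted to its block, and let $U_i$ collect the corresponding columns of $U$. These matrices may be empty.

Replacing $z_a$ by $z$ multiplies the determinant by $z^\top Xu_a$. Maximality therefore gives $\|X_iu_a\|\le1$ for all $i$ and $a$. Since $z_a^\top Xu_a=1$, equality in the Cauchy–Schwarz inequality shows that
$$
X_iU_i=Z_i,\qquad\text{and hence}\qquad Z_i^\top Z_i=Z_i^\top X_iU_i=\mathbb I .
$$
For any orthogonal matrix $O$, replacing $Z_j$ by $Z_jO$ thus gives another maximizer, in which $U_j$ becomes $U_jO$. Any unit vector can be the first column of $O$, so $\|X_iU_j\|\le1$ for all $i,j$.

The residual $e=y-Xw$ satisfies $Z_i^\top e_i=0$. If agent $i$ reports $y_i+h$, its loss is
$$
\|e_i-Z_iZ_i^\top h\|^2=\|e_i\|^2+\|Z_i^\top h\|^2,
$$
so the mechanism is truthful.

With $r=y-Xw^\star$, we have $w-w^\star=UZ^\top r$, and therefore
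$$
e_i=(\mathbb I-Z_iZ_i^\top)r_i-\sum_{j\ne i}X_iU_jZ_j^\top r_j .
$$
Let $\alpha_i=\|Z_i^\top r_i\|$ and $\beta_i=\|(\mathbb I-Z_iZ_i^\top)r_i\|$. Then $\|e_i\|\le\beta_i+\sum_{j\ne i}\alpha_j$ and $\|\alpha\|^2+\|\beta\|^2=\|r\|^2$. Consequently,
$$
\|e\|\le\|\beta\|+(n-1)\|\alpha\|\le\sqrt{1+(n-1)^2}\,\|r\| .\qquad∎
$$

## 4. Truthful regression with many agents

When $n$ is large, we run the mechanisms of Section 3 on a small weighted committee, drawn without looking at the labels. The penalty $R$ is arbitrary in this section.

### 4.1. Reduction to a committee

For weights $z_1,\dots,z_n\ge0$, define
$$
L_z(w)=\sum_iz_iL_i(w)+2w^\top Rw,\qquad T_z=\sum_iz_iH_i+2R .
$$
This is an instance of (PLS) whose agents are those with $z_i>0$, with features and labels multiplied by $\sqrt{z_i}$.

**Lemma 4.1 (transfer of the ratio).** Suppose that $T_z\succeq T$. If a mechanism has ratio $\alpha\ge1$ for $L_z$, then $\mathbb E\,L(w)\le L(w^\star)+\alpha L_z(w^\star)$.

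*Proof.* Let $w_z$ minimize $L_z$, with value $\ell$. By (1.1) applied to $L_z$,
$$
\mathbb E\|w-w_z\|_{T_z}^2\le(\alpha-1)\ell,\qquad\|w_z-w^\star\|_{T_z}^2=L_z(w^\star)-\ell .
$$
The Minkowski and Cauchy–Schwarz inequalities give
$$
\big(\mathbb E\|w-w^\star\|_{T_z}^2\big)^{1/2}\le\sqrt{(\alpha-1)\ell}+\sqrt{L_z(w^\star)-\ell}\le\sqrt{\alpha L_z(w^\star)} .
$$
The claim follows from $T\preceq T_z$ and (1.1). ∎

We thus need a small committee that dominates $T$ and gives no agent a large expected weight. Its size will be at most
$$
k=\Big\lceil234\,\rho\log_2\frac{2d_{\rm eff}}{\rho}\Big\rceil. \tag{4.1}
$$

**Lemma 4.2 (committee sampling).** There is a random vector $z\ge0$, with a finitely supported distribution depending only on the instance, such that:

1. at most $k$ of its entries are non-zero;
2. $T_z\succeq T$ always holds;
3. $\mathbb E\,z_i\le8$ for all $i$.

*Proof.* See Section A.2, which uses a randomized barrier argument. ∎

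### 4.2. Bound on the approximation ratio

**Theorem 4.3 (heterogeneity controls the ratio).** With $k$ as in (4.1), every instance has a mechanism that is truthful in expectation with ratio $8k+9$, and a universally truthful mechanism with ratio $8k^2+9$.

*Proof.* Draw $z$ as in Lemma 4.2, and apply Theorem 3.2 or Theorem 3.4 to $L_z$. This penalized instance has at most $k$ agents, so we may take $\alpha=k+1$ or $\alpha=k^2+1$, respectively.

Fix $z$. Agents with $z_i=0$ have no effect on the output, and the other agents' losses are only multiplied by positive constants. The mechanism is therefore truthful for each $z$, and in the second case it is also deterministic for each $z$.

Finally, $\mathbb E\,L_z(w^\star)\le8L(w^\star)$, so Lemma 4.1 gives the ratio $1+8\alpha$. ∎

**Corollary 4.4 (optimal ratios).** The best ratio that truthfulness in expectation can guarantee is:

1. exactly $n$, over unpenalized instances with $n$ agents;
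2. $\Theta(1+D)$, over instances with $d_{\rm eff}\le D$, and also over kernel ridge regression instances with $d_{\rm eff}\le D$;
3. at least $1+\lfloor\rho_0\rfloor$ and at most $O(1+\rho_0\log2m)$, over instances with $\rho\le\rho_0$ and at most $m$ points per agent.

*Proof.* The upper bounds follow from Theorems 3.2 and 4.3. For item 2, use $\rho\log_2(2d_{\rm eff}/\rho)\le2d_{\rm eff}$. For item 3, use (2.1).

The lower bounds are trivial when $n=1$, $D<1$ or $\rho_0<1$. Otherwise apply Proposition 3.3, with $n=\lfloor D\rfloor+1$ and $m=1$ for item 2, and with $n=\lfloor\rho_0\rfloor+1$ for item 3. The penalty $\gamma\mathbb I$ corresponds to the linear kernel and can only decrease $d_{\rm eff}$. ∎

### 4.3. Case study: similar owners and random features

The following bounds assume nothing about the labels.

**Bounded covariate shift.** Suppose that $H_i\preceq(\kappa/n)\,T$ for all $i$, so that no agent holds more than $\kappa$ times its share of any direction. Then $\|P_{ii}\|\le\kappa/n$ and $\rho\le\kappa$. Theorem 4.3 gives the ratio $O(1+\kappa\log2m)$, whatever the kernel and the number of agents.

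**Gaussian features.** Let each agent own $m$ independent points from a common non-degenerate centered Gaussian law on $\mathbb R^d$, with $nm\ge16d$. A penalty only decreases $P$, and for $R=0$ the matrix $P$ is invariant under linear changes of variables. To bound $\rho$, we may thus take $R=0$ and identity covariance.

We use the standard bounds $\mathbb E\,\sigma_{\min}(X)\ge\sqrt{nm}-\sqrt d$ and $\mathbb E\|X_i\|^2\le(\sqrt m+\sqrt d)^2+1\le3(m+d)$; see [11]. By Gaussian concentration of $1$-Lipschitz functions, each of the inequalities
$$
\sigma_{\min}(X)\ge\tfrac12\sqrt{nm},\qquad\Big(\sum_i\|X_i\|^2\Big)^{1/2}\le2\sqrt{n(m+d)}
$$
fails with probability at most $e^{-nm/32}$. When both hold, $\rho\le16(1+d/m)$, and the ratio is $O((1+d/m)\log2m)$. It is of order $d$ for $m=1$ and of order $\log d$ for $m=d$.

## 5. Discussion and conclusion

For the squared loss, the worst-case price of truthfulness in expectation is now determined exactly in terms of the number of agents, and up to a constant in terms of the effective dimension. Three gaps remain.

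First, we do not know whether the logarithm in Corollary 4.4(3) is necessary. It cannot be removed by sampling smaller committees. Take $2l$ agents and one coordinate for each set of $l$ agents, and give each agent the basis vectors of the sets that contain it. With $R=0$ we have $\rho=2$, yet every committee of full rank has more than $l\ge\frac12\log_2d$ members.

Second, our universally truthful mechanisms are quadratically worse than the lower bound. Third, with a penalty, the optimal ratio for $n$ agents is only located between $n$ and $n+1$.

On the computational side, (3.1) requires the solutions of two convex programs that involve only public data, and we have assumed that they are exact. We make no efficiency claim for the volume maximization in Theorem 3.4, and we have not optimized the constant in (4.1).

## Appendix

### A.1. Useful results

**Lemma A.1 (pinching).** If $Q\succeq0$ has $n$ diagonal blocks $Q_{ii}$, then $Q\preceq n\,\mathrm{Diag}(Q_{11},\dots,Q_{nn})$.

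*Proof.* The triangle inequality for the seminorm $\|\cdot\|_Q$ gives $\|v\|_Q\le\sum_i\|v_i\|_{Q_{ii}}$. Square and apply the Cauchy–Schwarz inequality. ∎

**Lemma A.2 (Araki–Lieb–Thirring [2]).** For $F,M\succeq0$ and real $q\ge1$, we have $\operatorname{Tr}\big[(F^{1/2}MF^{1/2})^q\big]\le\operatorname{Tr}(F^qM^q)$.

### A.2. Proof of Lemma 4.2

After conjugating all $H_i$ and $R$ by $T^{-1/2}$, we may assume that $H+R=\mathbb I$. Then $\rho=\sum_i\|H_i\|$ and $d_{\rm eff}=\operatorname{Tr}H$. Put
$$
q=\log_2\frac{2d_{\rm eff}}{\rho}\ge1,\qquad\delta=\frac2k\le\frac1{117\,q\rho}.
$$

**The process.** Start from $z=0$ and $S_0=\mathbb I$. For $t=0,\dots,k-1$, given $S_t\succ0$, let
$$
M_t=S_t^{-1/2}HS_t^{-1/2},\qquad\Phi_t=\operatorname{Tr}M_t^q .
$$
If $\Phi_t>2d_{\rm eff}$, abort. Otherwise, let $c_i=\|S_t^{-1/2}H_iS_t^{-1/2}\|$ and $c=\sum_ic_i>0$. Draw $i$ with probability $c_i/c$, add $2\delta c/c_i$ to $z_i$, and set
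$$
S_{t+1}=S_t+\frac{2\delta c}{c_i}H_i-\delta H .
$$
With the current weights $z$, we therefore have
$$
S_t=\mathbb I+\sum_iz_iH_i-t\delta H. \tag{A.1}
$$

**The steps are small.** Consider a step that does not abort. Since $t\delta\le2$, (A.1) gives $\mathbb I\preceq S_t+2H$. Conjugating by $S_t^{-1/2}$,
$$
S_t^{-1}\preceq\mathbb I+2M_t\preceq5\,\mathbb I+2\Gamma,\qquad\text{where }\Gamma=(M_t-2\,\mathbb I)_+ .
$$
For $x\ge0$ we have $(x-2)_+\le2^{1-q}x^q$, and $2^{1-q}=\rho/d_{\rm eff}$. Hence $\operatorname{Tr}\Gamma\le2\rho$. Moreover,
$$
c_i=\|H_i^{1/2}S_t^{-1}H_i^{1/2}\|\le5\|H_i\|+2\operatorname{Tr}(H_i\Gamma).
$$
Summing over $i$ and using $H\preceq\mathbb I$ gives $c\le9\rho$. Therefore $\eta=\delta c$ satisfies $\eta\le1/(13q)$.

Write $S_{t+1}=S_t^{1/2}(\mathbb I+E)S_t^{1/2}$, where $E=E_1-E_2$ and
$$
E_1=\frac{2\delta c}{c_i}S_t^{-1/2}H_iS_t^{-1/2},\qquad E_2=\delta M_t .
$$
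We have $0\preceq E_1\preceq2\eta\,\mathbb I$. Since $\|M_t\|\le c$, we also have $0\preceq E_2\preceq\eta\,\mathbb I$. In particular, $E\succeq-\eta\,\mathbb I$, so $S_{t+1}\succ0$ and the process is well defined.

**The potential is a supermartingale.** Let $\mathbb E_t$ denote expectation over the draw at step $t$. Then $\mathbb E_tE_1=2\delta M_t$, so
$$
\mathbb E_tE=\delta M_t,\qquad\mathbb E_tE^2\preceq\mathbb E_t\big[2E_1^2+2E_2^2\big]\preceq\mathbb E_t\big[4\eta E_1+2\eta E_2\big]=10\,\eta\delta M_t .
$$
Bernoulli's inequality gives $\big(1-\frac1{13q}\big)^{q+2}\ge1-\frac{q+2}{13q}\ge\frac{10}{13}$. Since $q(q+1)/2\le q^2$, Taylor's theorem yields
$$
(1+x)^{-q}\le1-qx+\tfrac{13}{10}q^2x^2\qquad\text{for }x\ge-\tfrac1{13q}.
$$
Applying this to the eigenvalues of $E$ and taking expectations,
$$
\mathbb E_t(\mathbb I+E)^{-q}\preceq\mathbb I-q\delta(1-13q\eta)M_t\preceq\mathbb I .
$$
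The matrix $M_{t+1}$ has the same eigenvalues as $(\mathbb I+E)^{-1/2}M_t(\mathbb I+E)^{-1/2}$. Lemma A.2 therefore gives
$$
\mathbb E_t\Phi_{t+1}\le\operatorname{Tr}\big(\mathbb E_t(\mathbb I+E)^{-q}\,M_t^q\big)\le\Phi_t .
$$

**Conclusion.** Since $H\preceq\mathbb I$, we have $\Phi_0=\operatorname{Tr}H^q\le d_{\rm eff}$. By optional stopping and Markov's inequality, the process aborts with probability at most $1/2$. Let $z$ be the final weight vector, conditioned on not aborting.

At most $k$ agents are drawn, which gives item 1. By (A.1) and $k\delta=2$,
$$
0\prec S_k=\sum_iz_iH_i+R-H=T_z-T,
$$
which gives item 2. Before conditioning, each step adds at most $2\delta$ to $z_i$ in expectation, for a total of at most $4$. Conditioning on an event of probability at least $1/2$ at most doubles this, which gives item 3. ∎

## References

[1] Z. Allen-Zhu, Z. Liao, and L. Orecchia, *Spectral sparsification and regret minimization beyond matrix multiplicative updates*, STOC, 2015.

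[2] H. Araki, *On an inequality of Lieb and Thirring*, Lett. Math. Phys., 19 (1990).

[3] E. Balkanski and C. Zhu, *Strategyproof learning with advice*, arXiv:2411.07354, 2024.

[4] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).

[5] Y. Cai, C. Daskalakis, and C. H. Papadimitriou, *Optimum statistical estimation with strategic data sources*, COLT, 2015.

[6] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, *Sparse sums of positive semidefinite matrices*, ACM Trans. Algorithms, 12 (2016).

[7] X. Chen and E. Price, *Active regression via linear-sample sparsification*, COLT, 2019.

[8] Y. Chen, C. Podimata, A. D. Procaccia, and N. Shah, *Strategyproof linear regression in high dimensions*, EC, 2018.

[9] Y. Chen, X. Zhu, and K. Kandasamy, *Mechanism design for collaborative normal mean estimation*, NeurIPS, 2023.

[10] R. Cummings, S. Ioannidis, and K. Ligett, *Truthful linear regression*, COLT, 2015.

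[11] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[12] O. Dekel, F. Fischer, and A. D. Procaccia, *Incentive compatible regression learning*, J. Comput. System Sci., 76 (2010), pp. 759–777.

[13] M. Dolbeault and M. A. Chkifa, *Randomized least-squares with minimal oversampling and interpolation in general spaces*, arXiv:2306.07435, 2023.

[14] F. E. Dorner, N. Konstantinov, G. Pashaliev, and M. Vechev, *Incentivizing honesty among competitors in collaborative learning and optimization*, NeurIPS, 2023.

[15] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997).

[16] J. D. Hartline and T. Roughgarden, *Optimal mechanism design and money burning*, STOC, 2008.

[17] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen, *Tight efficiency guarantees for strategyproof linear regression*, arXiv:2609.33976, 2026.

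[18] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math., 12 (1960).

[19] Y. T. Lee and H. Sun, *Constructing linear-sized spectral sparsification in almost-linear time*, SIAM J. Comput., 47 (2018).

[20] R. Meir, A. D. Procaccia, and J. S. Rosenschein, *Algorithms for strategyproof classification*, Artificial Intelligence, 186 (2012).

[21] J. Perote and J. Perote-Peña, *Strategy-proof estimators for simple regression*, Math. Social Sci., 47 (2004).

[22] A. Yeredor, B. Song, F. Roemer, and M. Haardt, *A "sequentially drilled" joint congruence (SeDJoCo) transformation with applications in blind source separation and multiuser MIMO systems*, IEEE Trans. Signal Process., 60 (2012).
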